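# Stationary Products of an Infinite Family of Averaged Mappings in Hilbert Spaces: Weak Convergence under Symmetry and Strong Convergence under a Trace Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations in a separable Hilbert space that apply one member of an infinite family of averaged mappings at each step. The family has a common fixed point, and the order is given by an arbitrary stationary ergodic process, with no mixing assumption. We prove almost sure weak convergence when the mappings are odd about a common fixed point, or satisfy the weaker Brézis–Browder condition with a uniform constant. We prove almost sure strong convergence for linear mappings whose trace-norm distance from a fixed operator is integrable, and for a class of nonlinear perturbations of them.

For projections in infinite dimension both results are sharp. The law of the asymmetry of the convex sets guarantees weak convergence exactly when it is bounded. The law of the codimension of the subspaces guarantees strong convergence exactly when it has finite mean. We apply the results to symmetric and to affine systems consisting of an equilibrium problem and infinitely many strict pseudocontractions.

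## 1. Introduction

Throughout, $H$ is a real separable Hilbert space and $C\subset H$ is nonempty, closed and convex. For a bifunction $G:C\times C\to\mathbb R$, the set $\mathrm{EP}(G)$ consists of the points $z\in C$ with $G(z,y)\ge0$ for all $y\in C$. A mapping $S:C\to C$ is a *$k$-strict pseudocontraction*, where $0\le k<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.$$

A mapping $T:C\to C$ is *averaged* if, for some $\kappa>0$,

$$\|Tx-Ty\|^2\le\|x-y\|^2-\kappa\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.\tag{1.1}$$

Shimoji and Takahashi [2] merged infinitely many nonexpansive mappings $S_i'$ through the recursion

$$U_{n,n+1}=I,\qquad U_{n,i}=\tau_iS_i'U_{n,i+1}+(1-\tau_i)I,\qquad W_n=U_{n,1}.$$

Che, Li and Pan [1] applied it to relaxations $S_i'=\sigma_iI+(1-\sigma_i)S_i$ of $k_i$-strict pseudocontractions. Adding an equilibrium resolvent and a viscosity term, they obtained strong convergence to a point of $\mathrm{EP}(G)\cap\bigcap_i\operatorname{Fix}S_i$ when $\tau_i>0$ and $\sup_i\tau_i<1$. Their $n$th step evaluates $n$ mappings.

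The proof of their last theorem sets $\tau_i=1$, outside this range. Then $W_n$ is the bare product $S_1'\cdots S_n'$, and it need not converge; see Sulaver [3]. This suggests asking when an infinite family can be handled by bare products,

$$x_n=T_nx_{n-1},\tag{1.2}$$

with one mapping per step, no nesting and no viscosity term.

For finitely many orthogonal projections, Amemiya and Ando [4] proved that (1.2) converges weakly in every order. Strong convergence can fail [5]. It holds when every projection recurs with bounded gaps (Sakai [6]), and under a weaker recurrence condition [7]. Bruck [8] and Dye and Reich [9] treated three convex sets. Hundal [10] showed that strong convergence can fail for two.

With infinitely many projections a vector can be turned at almost no cost in norm, so the order must be restricted. Eskandari and Moslehian [11, 12] study orders of periodic type. For independent, identically distributed selections, Kwapień and Mycielski [13] proved strong convergence for hyperplanes, and Hermer, Luke and Sturm [14] proved weak convergence for averaged mappings. Matias and Pentón Machado [15] allowed stationary ergodic selections in a locally compact setting.

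We treat stationary ergodic selections in infinite dimension, where neither martingale arguments nor compactness are available. Assuming a common fixed point, we prove the following.

1. Iteration (1.2) converges weakly almost surely under a symmetry condition that all linear and all odd averaged mappings satisfy (Theorem 3.1). This is an almost sure Amemiya–Ando theorem for infinite, even uncountable, families.
2. Strong convergence of averaged linear products is preserved by perturbations with integrable trace norm (Theorem 3.2). In particular, the Kaczmarz method converges strongly for every stationary ergodic sequence of consistent equations. Theorem 3.3 covers a class of nonlinear mappings.
3. For projections these results are sharp. The exact conditions on the respective laws are bounded asymmetry for weak convergence (Theorem 3.4) and finite mean codimension for strong convergence (Theorem 3.5).

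Several ingredients are classical. The near constancy of inner products along orbits of odd mappings comes from [16, 17]. The exchange of starting time and current time is the mass transport principle [18]. The defect operators are those of dilation theory [19], and slow rotation by projections is used in [5]. Our approach is to run the iteration from all starting times at once and to count how many of these orbits fit into one direction, or into few dimensions.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_K$ for the metric projection onto $K$. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $(u\otimes v)x=\langle v,x\rangle u$.

Let $\theta$ be an invertible ergodic measure-preserving transformation of a probability space $(\Omega,\mathbb P)$. Let $T(\omega):C\to C$ be averaged, with $\omega\mapsto T(\omega)x$ measurable for each $x$. The constant in (1.1) may depend on $\omega$. We call $T_n=T(\theta^n\omega)$, $n\in\mathbb Z$, a *stationary ergodic sequence*, and put

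$$T_{n,s}=T_n\cdots T_{s+1},\qquad T_{s,s}=I,\qquad \Gamma=\{x\in C:T(\omega)x=x\text{ a.s.}\}.$$

The set $\Gamma$ is closed and convex, and **we always assume that it is nonempty**. The *orbits* are the sequences $(T_{n,0}x)_{n\ge0}$, $x\in C$.

Bifunctions are assumed to satisfy the usual conditions:

- (A1) $G(x,x)=0$.
- (A2) $G(x,y)+G(y,x)\le0$.
- (A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$.
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [20]). *For $\lambda>0$ and $x\in H$ there is a unique $u=R_\lambda x\in C$ with $G(u,y)+\lambda^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $R_\lambda$ satisfies (1.1) with $\kappa=1$, and $\operatorname{Fix}R_\lambda=\mathrm{EP}(G)$.*

**Lemma 2.2** (see [21]).

1. *If $S$ is a $k$-strict pseudocontraction and $k<\sigma<1$, then $\sigma I+(1-\sigma)S$ is averaged.*
2. *A composition of two averaged mappings is averaged. If they have a common fixed point, its fixed points are their common fixed points.*
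3. *If $T:C\to C$ is nonexpansive, $z_j\rightharpoonup z$ and $z_j-Tz_j\to0$, then $Tz=z$.*

**Lemma 2.3** (see [22]). *We have $\|AKB\|_1\le\|A\|\|K\|_1\|B\|$ and $\|K\|_2^2\le\|K\|\|K\|_1$. If $A_n\to A$ strongly and $K$ is of trace class, then $\|(A_n-A)K\|_1\to0$.*

The next lemma describes the tower over a Bernoulli shift. A *block* $B$ is a finite nonempty string of mappings, and $|B|$ is its length.

**Lemma 2.4** (see [23]). *For every probability law $\mu$ on a measurable set of blocks, there is a stationary ergodic sequence, cut into consecutive blocks, in which the block covering time $0$ has law $\mu$. With positive probability a block begins at time $1$. Conditionally on this event, the blocks from time $1$ onward are independent with law $c\,\mu(dB)/|B|$, where $c$ is a normalizing constant.*

**Lemma 2.5.**

1. *Almost surely, $\bigcap_{k\le n}\operatorname{Fix}T_k=\Gamma$ for every $n$.*
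2. *The event that all orbits converge weakly has probability $0$ or $1$. The same holds for strong convergence.*

*Proof.* (1) Almost surely every $T_k$ fixes a countable dense subset of $\Gamma$, and hence fixes $\Gamma$. By Birkhoff's theorem, almost surely

$$\frac1m\sum_{k=n-m+1}^{n}\min\{1,\|x-T_kx\|\}\longrightarrow\mathbb E\min\{1,\|x-T_0x\|\}$$

for all $n$ and all $x$ in a countable dense subset of $C$. These functions of $x$ are $2$-Lipschitz, so the convergence holds for all $x\in C$. This gives the other inclusion.

(2) Orbits are bounded and depend nonexpansively on $x$. Thus each event is determined by countably many starting points and test vectors, and is measurable. If all orbits started at time $1$ converge, so do all orbits started at time $0$. Hence the event is invariant up to a null set, and ergodicity applies. ∎

**Lemma 2.6.** *Fix $x\in C$. Almost surely:*

1. *for each $n$, every weak cluster point of $T_{n,s}x$ as $s\to-\infty$ lies in $\Gamma$;*
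2. *for each $s$, at least one weak cluster point of $T_{n,s}x$ as $n\to\infty$ lies in $\Gamma$.*

*Proof.* We may assume $0\in\Gamma$. By stationarity and telescoping,

$$\mathbb E\sum_{s<k}\big(\|T_{k-1,s}x\|^2-\|T_{k,s}x\|^2\big)=\mathbb E\sum_{m\ge1}\big(\|T_{m-1,0}x\|^2-\|T_{m,0}x\|^2\big)\le\|x\|^2.$$

All terms are nonnegative. Apply (1.1) to the single mapping $T_k$. It follows that almost surely, for every $k$,

$$\|T_{k-1,s}x-T_{k,s}x\|\to0\qquad(s\to-\infty).$$

If $T_{n,s_j}x\rightharpoonup z$ with $s_j\to-\infty$, then $T_{k-1,s_j}x\rightharpoonup z$ for every $k\le n$. Lemma 2.2(3) gives $T_kz=z$ for these $k$, and Lemma 2.5 gives $z\in\Gamma$.

For (2), let $d$ metrize the weak topology of the ball of radius $\|x\|$, and let $\Gamma'$ be the part of $\Gamma$ in that ball. By (1) and weak compactness, $d(T_{0,-n}x,\Gamma')\to0$ almost surely. The vectors $T_{0,-n}x$ and $T_{n,0}x$ have the same law. Hence $d(T_{n,0}x,\Gamma')\to0$ in probability, and so almost surely along a subsequence. Since $\Gamma'$ is weakly compact, this proves (2) for $s=0$. Stationarity gives the other $s$. ∎

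With time reversed, part (1) concerns $W_n$ with $\tau_i=1$. It says that for a stationary ergodic family of averaged mappings, the weak cluster points of $W_nx$ are almost surely common fixed points.

Finally, we fix the rotation used in the counterexamples. For $k\ge1$ put

$$m_k=2^k,\qquad\gamma_k=\cos^{m_k}\frac{\pi}{2m_k},\qquad\gamma=\prod_{k\ge1}\gamma_k.$$

Since $\gamma_k\ge1-\pi^2/(8m_k)>0$, we have $\gamma>0$. For orthonormal $u,v$, the *$k$-sweep from $u$ to $v$* is the string of unit vectors

$$a_j=-(\sin\varphi_j)u+(\cos\varphi_j)v,\qquad\varphi_j=\frac{j\pi}{2m_k},\quad 1\le j\le m_k.$$

**Lemma 2.7.** *Let $0\le t\le1$. Successive projection onto the hyperplanes $a_j^\perp$ maps $tu$ to $t\gamma_kv$ and fixes $\{u,v\}^\perp$ pointwise. The same holds for the slabs $\{x:0\le\langle a_j,x\rangle\le1\}$, each of which also contains $tv$.*

*Proof.* Put $z_j=(\cos\varphi_j)u+(\sin\varphi_j)v$, with $z_0=u$. Then $\langle a_j,z_{j-1}\rangle=-\sin(\pi/2m_k)<0$. So either projection sends a positive multiple of $z_{j-1}$ to $\cos(\pi/2m_k)$ times the same multiple of $z_j$. Also $\langle a_j,v\rangle=\cos\varphi_j\in[0,1]$. ∎

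## 3. Main Results

Given $p\in\Gamma$, write $\Delta_T(x)=\|x-p\|^2-\|Tx-p\|^2\ge0$. Our symmetry condition is that of Brézis and Browder [16].

**(S)** There are $p\in\Gamma$ and a nonrandom $b\ge1/2$ such that, almost surely, for all $x,y\in C$,

$$\langle Tx-p,Ty-p\rangle\le\langle x-p,y-p\rangle+b\big(\Delta_T(x)+\Delta_T(y)\big).$$

Suppose $T$ is *odd about $p$*, meaning that $C=2p-C$ and $T(2p-x)=2p-Tx$. Then (S) holds with $b=1/2$, as one sees by expanding $\|Tx-T(2p-y)\|^2\le\|x+y-2p\|^2$. The iteration does not use $p$, which may be unknown.

**Theorem 3.1.** *Let $(T_n)$ be a stationary ergodic sequence of averaged mappings satisfying (S). Almost surely, every orbit converges weakly to a point of $\Gamma$.*

*Proof.* By separability and nonexpansiveness it suffices to treat one starting point $x$. After translation and scaling, $p=0$ and $\|x\|\le1$. Put

$$y_n^s=T_{n,s}x,\qquad\rho_n^s=\|y_n^s\|^2-\lim_{m\to\infty}\|y_m^s\|^2.$$

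Then $\rho_n^s$ decreases to $0$ as $n\to\infty$. The argument has five steps.

*Step 1. Inner products become nearly constant.* Nonexpansiveness gives $\langle Tv,Tw\rangle\ge\langle v,w\rangle-\frac12(\Delta_T(v)+\Delta_T(w))$. Together with (S), this yields

$$|\langle Tv,Tw\rangle-\langle v,w\rangle|\le b\big(\Delta_T(v)+\Delta_T(w)\big).$$

Sum this along orbits, noting that $\Delta_T$ vanishes on $\Gamma$. For $m\ge n\ge\max\{s,t\}$ and $q\in\Gamma$, we obtain

$$|\langle y_m^s,y_m^t\rangle-\langle y_n^s,y_n^t\rangle|\le b(\rho_n^s+\rho_n^t),\qquad|\langle y_m^s-y_n^s,q\rangle|\le b\rho_n^s.\tag{3.1}$$

*Step 2. We identify the candidate limit.* By (3.1), the projections of $y_n^s$ onto the closed linear span of $\Gamma$ converge weakly as $n\to\infty$. Call the limit $p^s$. It is measurable, $p^s=p^0\circ\theta^s$, and $\|p^s\|\le1$. Any weak cluster point of $(y_n^s)_n$ that lies in $\Gamma$ must equal $p^s$. Hence $p^s\in\Gamma$ by Lemma 2.6(2).

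Put $u_n^s=y_n^s-p^s$, so that $\|u_n^s\|\le2$. From (3.1),

$$|\langle u_n^s,q\rangle|\le b\rho_n^s\qquad(q\in\Gamma),\tag{3.2}$$

$$|\langle u_m^s,u_m^t\rangle-\langle u_n^s,u_n^t\rangle|\le2b(\rho_n^s+\rho_n^t).\tag{3.3}$$

It remains to prove $u_n^0\rightharpoonup0$. Fix a unit vector $e$ and $\eta>0$, and set $\varepsilon=\eta^2/(14b)$.

*Step 3. An orbit correlates with only finitely many older ones.* For an integer $r\ge1$ define

$$\mathcal N_t=\{s<t:|\langle u_{t+r}^s,u_{t+r}^t\rangle|>3b\varepsilon\}.$$

We claim that $\mathcal N_t$ is finite whenever $\rho_{t+r}^t\le\varepsilon$. Otherwise, along a sequence $s\to-\infty$ in $\mathcal N_t$, we have $y_{t+r}^s\rightharpoonup z$ and $p^s\rightharpoonup z'$. Here $z\in\Gamma$ by Lemma 2.6(1), and $z'\in\Gamma$ because $\Gamma$ is weakly closed. Then (3.2) gives

$$3b\varepsilon\le|\langle z-z',u_{t+r}^t\rangle|\le2b\varepsilon,$$

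which is impossible.

Call $t$ *$(r,K)$-regular* if $\rho_{t+r}^t\le\varepsilon$ and $|\mathcal N_t|\le K$. By the claim, almost surely $0$ is $(r,K)$-regular for some integers $r,K$.

Fix $r$ and $K$. Suppose $s<t$ are both regular and $s\notin\mathcal N_t$. Applying (3.3) from time $t+r$ gives

$$|\langle u_n^s,u_n^t\rangle|\le3b\varepsilon+4b\varepsilon=\eta^2/2\qquad(n\ge t+r).\tag{3.4}$$

*Step 4. Few regular orbits can point toward $e$ at the same time.* Let

$$I_n=\{s\le n-r:\ s\text{ is regular and }\langle u_n^s,e\rangle\ge\eta\}.$$

Take a set $A$ of $m$ elements of $I_n$. At most $mK$ pairs $s<t$ in $A$ satisfy $s\in\mathcal N_t$, and (3.4) applies to all other pairs. Therefore

$$m^2\eta^2\le\Big\|\sum_{s\in A}u_n^s\Big\|^2\le4m+8mK+\frac{m^2\eta^2}2.$$

Thus $|I_n|\le8(1+2K)/\eta^2$.

*Step 5. We exchange the two times.* By stationarity,

$$\sum_{n\ge r}\mathbb P(0\in I_n)=\sum_{n\ge r}\mathbb P(-n\in I_0)=\mathbb E|I_0|<\infty.$$

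So almost surely $0\in I_n$ for only finitely many $n$. On the event that $0$ is $(r,K)$-regular, this gives $\limsup_n\langle u_n^0,e\rangle\le\eta$. Take the union over $r$ and $K$. Then let $\eta$ run through the positive rationals and $e$ through a countable dense subset of the unit sphere. We conclude that $y_n^0\rightharpoonup p^0$. ∎

Strong convergence rests on a perturbation principle. In it, both sequences are defined over the same transformation $\theta$.

**Theorem 3.2.** *Let $(L_n)$ and $(J_n)$ be stationary ergodic sequences of linear operators on $H$, with $L_n$ averaged and $\|J_n\|\le1$. Suppose that $J_n\cdots J_1$ converges strongly almost surely, and that*

$$\mathbb E\|L_0-J_0\|_1<\infty.$$

*Let $M=\{x:L_0x=x\text{ a.s.}\}$. Then almost surely, for every $t$, $L_{n,t}\to P_M$ strongly as $n\to\infty$.*

*Proof.* Put $K_s=L_s-J_s$ and $D_s=(I-L_sL_s^*)^{1/2}$. Let $v$ be a random unit vector and put $w_s=D_s\,v(\theta^s\omega)$. The argument has four steps.

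*Step 1. A Bessel inequality.* Let $(\epsilon_s)_{s\ge1}$ be the standard basis of $\ell^2$. Define operators from $\ell^2$ to $H$ by

$$Z_0=0,\qquad Z_n=\sum_{s=1}^n(L_{n,s}w_s)\otimes\epsilon_s.$$

Since $\|D_sL_{n,s}^*y\|^2=\|L_{n,s}^*y\|^2-\|L_{n,s-1}^*y\|^2$, we have

$$\|Z_n^*y\|^2\le\sum_{s=1}^n\|D_sL_{n,s}^*y\|^2\le\|y\|^2.$$

Hence $\|Z_n\|\le1$, and Lemma 2.3 gives

$$\sum_{s=1}^n\|L_{n,s}w_s\|^2=\|Z_n\|_2^2\le\|Z_n\|_1.\tag{3.5}$$

*Step 2. We bound the trace norm.* Iterating $Z_n=J_nZ_{n-1}+K_nZ_{n-1}+w_n\otimes\epsilon_n$ gives

$$Z_n=\sum_{s=1}^nJ_{n,s}\big(K_sZ_{s-1}+w_s\otimes\epsilon_s\big).$$

Let $\Pi$ be a nonrandom orthogonal projection of finite rank $r$. Then $\|\Pi Z_n\|_1\le r$, and so

$$\|Z_n\|_1\le r+\sum_{s=1}^n\Big(\|(I-\Pi)J_{n,s}K_s\|_1+\|(I-\Pi)J_{n,s}w_s\|\Big).$$

Insert this in (3.5) and take expectations. By stationarity, and because $\|L_{m,0}w_0\|$ is nonincreasing in $m$,

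$$\mathbb E\|L_{n,0}w_0\|^2\le\frac rn+\frac1n\sum_{m=0}^{n-1}\mathbb E\Big(\|(I-\Pi)J_{m,0}K_0\|_1+\|(I-\Pi)J_{m,0}w_0\|\Big).\tag{3.6}$$

*Step 3. The defect vectors tend to zero.* Let $J_\infty$ be the strong limit of $J_{m,0}$. The integrands in (3.6) are at most $\|K_0\|_1+1$. By Lemma 2.3 and dominated convergence, the right side of (3.6) tends to

$$\mathbb E\big(\|(I-\Pi)J_\infty K_0\|_1+\|(I-\Pi)J_\infty w_0\|\big).$$

For the same reasons, this quantity tends to $0$ as $\Pi$ increases to $I$. By monotonicity, $L_{n,0}w_0\to0$ almost surely.

Now let $v$ run through a countable dense set of constant unit vectors, and use stationarity. Almost surely,

$$\lim_{n\to\infty}L_{n,s}D_sh=0\qquad\text{for all }s\in\mathbb Z,\ h\in H.\tag{3.7}$$

*Step 4. We identify the limit.* The set $N=\{x:L_{n,t}x\to0\}$ is a closed subspace. By (3.7), it contains $L_{t,s}D_sh$ for all $s\le t$ and all $h$. If $y\perp N$, it follows that $D_sL_{t,s}^*y=0$ for all $s\le t$.

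Taking $s=t$ gives $L_tL_t^*y=y$. The vector $y'=L_t^*y$ then satisfies $\|y'\|\le\|y\|=\|L_ty'\|$, so (1.1) forces $L_ty'=y'$. Hence $y=y'$, and $y$ is fixed by both $L_t$ and $L_t^*$.

Repeating the argument for $s=t-1,t-2,\dots$ shows that $L_sy=y$ for all $s\le t$. By Lemma 2.5, $y\in M$. Thus $M^\perp\subset N$. Since $L_{n,t}$ is the identity on $M$, the proof is complete. ∎

**Theorem 3.3.** *Let $(T_n)$ be a stationary ergodic sequence of averaged mappings and let $p\in\Gamma$. Suppose there is a random averaged linear operator $L$ on $H$ such that:*

1. *for each $R>0$ there is a nonrandom $b_R$ such that, almost surely,*
$$\|Tx-p-L(x-p)\|\le b_R\,\Delta_T(x)\qquad(x\in C,\ \|x-p\|\le R);$$
2. *$\mathbb E\|L-J\|_1<\infty$ for some nonrandom bounded linear operator $J$.*

*Then almost surely every orbit converges strongly to a point of $\Gamma$. If $C=H$ and $Tx=p+L(x-p)$, the orbit of $x$ converges to $P_\Gamma x$.*

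*Proof.* Choose $\omega_0$ such that $L(\omega_0)-J$ is of trace class. Replacing $J$ by $L(\omega_0)$ preserves (2), so we may assume that $J$ is averaged. Then $J^n(I-J)\to0$ strongly by (1.1), and $H=\operatorname{Fix}J\oplus\overline{\operatorname{ran}}(I-J)$. Hence $J^n$ converges strongly, and Theorem 3.2 applies with $J_n=J$.

Take $p=0$ and $R\ge\|x\|$. Put $x_n=T_{n,0}x$ and $h_n=x_n-L_nx_{n-1}$. By (1) and telescoping, $\sum_n\|h_n\|\le b_R\|x\|^2$. Consequently

$$x_n=L_{n,0}x+\sum_{s=1}^nL_{n,s}h_s\longrightarrow P_M\Big(x+\sum_{s\ge1}h_s\Big).$$

By Lemma 2.6(2), the limit lies in $\Gamma$ for a countable dense set of $x$. By nonexpansiveness it does so for all $x$. In the affine case $h_s=0$ and $\Gamma=M$. ∎

We now show that both results are sharp for projections. The *asymmetry* of a closed convex set $K\ni0$ is

$$\alpha(K)=\inf\{\beta\ge1:-K\subset\beta K\}\in[1,\infty].$$

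**Theorem 3.4.** *Let $\dim H=\infty$, and let $\nu$ be a probability law on $[1,\infty]$. Consider the stationary ergodic sequences of projections onto closed convex sets $K_n\ni0$ for which $\alpha(K_0)$ has law $\nu$.*

1. *If $\nu([1,\beta])=1$ for some finite $\beta$, then for every such sequence, almost surely all orbits converge weakly.*
2. *Otherwise there is such a sequence, consisting of slabs, for which almost surely some orbit does not converge weakly.*

*Proof.* (1) Let $\alpha(K)\le\beta$. Write $x=u+g$ and $y=v+h$, where $u=P_Kx$ and $v=P_Ky$. We have $\langle g,w-u\rangle\le0$ for all $w\in K$. Taking $w=0$ and $w=-v/\beta$ gives

$$\langle g,u\rangle\ge0,\qquad-\langle g,v\rangle\le\beta\langle g,u\rangle.$$

The corresponding inequalities hold for $h$. Since $\Delta_{P_K}(x)=\|g\|^2+2\langle g,u\rangle$, we obtain

$$\langle u,v\rangle-\langle x,y\rangle=-\langle g,v\rangle-\langle h,u\rangle-\langle g,h\rangle\le\frac\beta2\big(\Delta_{P_K}(x)+\Delta_{P_K}(y)\big).$$

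Thus (S) holds with $p=0$, and Theorem 3.1 applies.

(2) For a unit vector $a$ and $\alpha\in[1,\infty]$, the slab

$$K(a,\alpha)=\{x:-1/\alpha\le\langle a,x\rangle\le1\}$$

has asymmetry $\alpha$. Choose finite numbers $A_k\ge1$ with $\sum_{k\ge1}2m_k/A_k\le\gamma^2/4$. Put

$$\nu_k=2^{-k}\nu|_{[A_k,\infty]}\quad(k\ge1),\qquad\nu_0=\nu-\sum_{k\ge1}\nu_k\ge0.$$

By hypothesis, $\nu_k\ne0$ for every $k\ge1$.

Take orthonormal vectors $e_*,e_0,e_1,\dots$. Define a random block by drawing a type $k$ and a parameter $\alpha$ with joint law $\nu_k(d\alpha)$.

- A block of type $0$ is the single projection onto $K(e_*,\alpha)$.
- A block of type $k\ge1$ consists of the projections onto $K(a,\alpha)$, where $a$ runs through the $k$-sweep from $e_k$ to $e_0$ and then through the $k$-sweep from $e_0$ to $e_{k+1}$.

Lemma 2.4 gives a stationary ergodic sequence in which $\alpha(K_0)$ has law $\nu$.

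Condition on a block beginning at time $1$. Almost surely every type $k\ge1$ then occurs infinitely often. Let $x_n$ be the orbit of $e_1$, and let $z_n$ be the orbit of $e_1$ obtained by replacing every $\alpha$ by $\infty$.

By Lemma 2.7, a vector $te_k$ with $k\ge1$ and $0\le t\le1$ lies in every slab of every block of type other than $k$. In the modified sequence, a block of type $k$ carries it through $t\gamma_ke_0$ to $t\gamma_k^2e_{k+1}$. So exactly one block of each type $k\ge1$ moves $z_n$. Moreover, $\langle z_n,e_0\rangle\ge\gamma^2$ infinitely often, and $\langle z_n,e_0\rangle=0$ infinitely often.

The projections onto $K(a,\alpha)$ and $K(a,\infty)$ differ by at most $1/\alpha$, and both fix the points of $K(a,\infty)$. By nonexpansiveness, $\|x_n-z_n\|$ can increase only during the blocks that move $z_n$. Hence

$$\|x_n-z_n\|\le\sum_{k\ge1}\frac{2m_k}{A_k}\le\frac{\gamma^2}4.$$

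Therefore $\langle x_n,e_0\rangle$ diverges. This happens with positive probability, and Lemma 2.5(2) finishes the proof. ∎

**Theorem 3.5.** *Let $\dim H=\infty$, and let $\nu$ be a probability law on $\{0,1,2,\dots,\infty\}$. Consider the stationary ergodic sequences of orthogonal projections $P_n$ for which $\dim\ker P_0$ has law $\nu$.*

1. *If $\nu$ has finite mean, then for every such sequence, $P_n\cdots P_1\to P_\Gamma$ strongly almost surely.*
2. *Otherwise there is such a sequence, drawn from a countable family, for which almost surely $P_n\cdots P_1$ does not converge strongly.*

*Proof.* (1) Since $\|I-P_0\|_1=\dim\ker P_0$, this is Theorem 3.2 with $J_n=I$.

(2) Assume first that $\nu(\infty)=0$. As the mean is infinite, we can choose integers $0=N_0<N_1<N_2<\cdots$ so that the numbers

$$c_k=\frac1{m_k}\sum_{N_{k-1}<d\le N_k}d\,\nu(d)$$

satisfy $c_1>0$ and $c_k\ge2^kc_{k-1}$ for $k\ge2$. Put $c_0=0$. Take mutually orthogonal orthonormal sets $B_1,B_2,\dots$ with $|B_k|=N_k$.

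Define a random block by first drawing $d$ with law $\nu$. If $d=0$, the block is the single mapping $I$. Otherwise let $k$ satisfy $N_{k-1}<d\le N_k$. Choose uniformly at random distinct *sources* $u_1,\dots,u_d\in B_k$ and distinct *targets* $v_1,\dots,v_d\in B_{k+1}$. The block consists of $m_k$ projections. The kernel of the $j$th is spanned by the $j$th vectors of the $d$ $k$-sweeps from $u_i$ to $v_i$.

By Lemma 2.7, the block maps $u_i$ to $\gamma_kv_i$. It fixes every element of $\bigcup_lB_l$ that is neither a source nor a target. Lemma 2.4 gives a stationary ergodic sequence in which $\dim\ker P_0$ has law $\nu$.

Condition on a block beginning at time $1$, so that the subsequent blocks are independent. In each of them, a given $u\in B_k$ is a source with probability $c\,c_k/N_k$ and a target with probability $c\,c_{k-1}/N_k$. These two events are disjoint. Hence the first block that involves $u$ uses it as a source with probability

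$$\frac{c_k}{c_k+c_{k-1}}\ge1-2^{-k}.$$

Start from an element of $B_1$, and apply this estimate at the successive stopping times at which the orbit enters a new set $B_k$. With conditional probability at least $\prod_{k\ge1}(1-2^{-k})>0$, the orbit contains, for every $k$, a vector $\gamma_1\cdots\gamma_{k-1}u^{(k)}$ with $u^{(k)}\in B_k$. These vectors are mutually orthogonal and have norm at least $\gamma$. So the orbit does not converge strongly, and Lemma 2.5(2) gives the assertion.

If $\nu(\infty)>0$, choose a law $\pi$ on the positive integers with infinite mean. Let $\nu'$ be the restriction of $\nu$ to finite values plus $\nu(\infty)\pi$. Carry out the construction for $\nu'$, leaving aside an infinite-dimensional subspace $H_0$ orthogonal to all $B_k$. For a block with parameter $d$, add $H_0$ to all its kernels with probability $\nu(\infty)\pi(d)/\nu'(d)$. The codimension now has law $\nu$, and the analysis of the orbit is unchanged. ∎

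**Remark 3.6.** Theorem 3.5(1) extends the theorem of Kwapień and Mycielski [13] from independent normals to arbitrary stationary ergodic unit normals $a_n$. The proof is quantitative. Take $P_n=I-a_n\otimes a_n$, $J_n=I$ and $v=a_0$ in (3.6). Then

$$\mathbb E\|P_n\cdots P_1a_0\|^2\le\min_{r\ge0}\Big\{\frac rn+2\Big(\sum_{j>r}\lambda_j\Big)^{1/2}\Big\},$$

where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\mathbb E(a_0\otimes a_0)$. This bound involves only the law of $a_0$. By Theorem 3.1, the products in Theorem 3.5(2) still converge weakly.

**Remark 3.7.** Theorem 3.3 covers the nonlinear Kaczmarz steps

$$T_nx=x-\big(g(\langle a_n,x\rangle)-g(\langle a_n,p\rangle)\big)a_n,\qquad\|a_n\|=1,$$

where $0<\delta\le g'\le2-\delta$ and $g'$ is $\Lambda$-Lipschitz. These mappings satisfy (1.1) with $\kappa=\delta/2$. Put $L_n=I-g'(\langle a_n,p\rangle)\,a_n\otimes a_n$ and $r=\langle a_n,x-p\rangle$. Then

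$$\Delta_{T_n}(x)\ge\delta^2r^2,\qquad\|T_nx-p-L_n(x-p)\|\le\Lambda r^2/2,\qquad\|L_n-I\|_1\le2.$$

So the iteration converges strongly almost surely for every stationary ergodic sequence $(a_n)$. We have not determined whether strong convergence holds for all odd averaged mappings of the form $x\mapsto x-\phi_n(\langle a_n,x\rangle)a_n$.

We return to the problem of [1].

**Theorem 3.8.** *Let $G$ satisfy (A1)–(A4). Let $S_i:C\to C$, $i\ge1$, be $k_i$-strict pseudocontractions, and let $p\in\Gamma_*:=\mathrm{EP}(G)\cap\bigcap_i\operatorname{Fix}S_i$. Fix $\lambda>0$ and $\sigma_i\in(k_i,1)$. Let $(i_n)$ be a stationary ergodic sequence of indices with $\pi_i=\mathbb P(i_0=i)>0$ for every $i$. For $x_0\in C$ define*

$$u_n=R_\lambda x_{n-1},\qquad x_n=\sigma_{i_n}u_n+(1-\sigma_{i_n})S_{i_n}u_n.$$

1. *If every $S_i$ is odd about $p$ and $G(2p-x,2p-y)=G(x,y)$, then $x_n$ converges weakly almost surely to a point of $\Gamma_*$.*
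2. *Suppose that $C=H$, that $G(x,y)=\langle A(x-p),y-x\rangle$ with $A$ bounded, linear and monotone, and that $S_ix=x-K_i(x-p)$ with $K_i$ linear. If $\sum_i\pi_i(1-\sigma_i)\|K_i\|_1<\infty$, then $x_n\to P_{\Gamma_*}x_0$ strongly almost surely.*

*Proof.* By Lemmas 2.1 and 2.2, the mappings $T_n=(\sigma_{i_n}I+(1-\sigma_{i_n})S_{i_n})R_\lambda$ are averaged and $\Gamma=\Gamma_*$.

In case (1), uniqueness in Lemma 2.1 shows that $R_\lambda$ is odd about $p$. Hence so is $T_n$, and Theorem 3.1 applies.

In case (2), $T_nx=p+L_n(x-p)$, where $L_n=(I-(1-\sigma_{i_n})K_{i_n})J$ and $J=(I+\lambda A)^{-1}$. Since $\mathbb E\|L_0-J\|_1\le\sum_i\pi_i(1-\sigma_i)\|K_i\|_1$, Theorem 3.3 applies. ∎

## 4. Numerical Example

The last example shows that, in Theorem 3.5(1), stationarity cannot be replaced by bounded gaps. In particular, Sakai's theorem [6] does not extend to infinite families in that form.

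**Example 4.1.** Let $H=\ell^2$, with standard basis $e_1,e_2,\dots$. List the $k$-sweeps from $e_k$ to $e_{k+1}$, for $k=1,2,\dots$, as one sequence $a^{(1)},a^{(2)},\dots$. Let $Q_j$ be the projection onto $(a^{(j)})^\perp$, and take $x_0=e_1$.

1. For every stationary ergodic order in which each $Q_j$ has positive probability, $x_n\to0$ strongly almost surely.
2. There is an order in which each $Q_j$ recurs with bounded gaps and $x_n$ does not converge strongly.

*Proof.*

*Step 1.* The $k$th sweep spans the plane of $e_k$ and $e_{k+1}$. Hence $\Gamma=\{0\}$, and (1) follows from Theorem 3.5(1).

*Step 2.* At time $2j-1$ apply $Q_j$. At an even time $2^j(2l+1)$, where $j\ge1$ and $l\ge0$, apply $Q_j$ if the sweep following the one that contains $a^{(j)}$ is complete. Otherwise repeat the preceding projection. Each $Q_j$ then eventually recurs at least once in every $2^{j+1}$ steps.

*Step 3.* Once sweep $k+1$ is complete, the orbit lies in the closed span of $e_{k+2},e_{k+3},\dots$. This space is orthogonal to all vectors of sweep $k$. By induction, the even steps never move the orbit. By Lemma 2.7, the orbit equals $\gamma_1\cdots\gamma_k\,e_{k+1}$ at the end of sweep $k$. These vectors are mutually orthogonal and have norm at least $\gamma$, which proves (2). ∎

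**Table 1.** Norm of the orbit in Example 4.1(2), evaluated from the formula in Step 3.

| Sweep $k$ | Length $m_k$ | $\gamma_k$ | Norm after the sweep |
|---|---|---|---|
| 1 | 2 | 0.5000 | 0.5000 |
| 2 | 4 | 0.7286 | 0.3643 |
| 3 | 8 | 0.8562 | 0.3119 |
| 4 | 16 | 0.9257 | 0.2887 |
| 5 | 32 | 0.9622 | 0.2778 |
| 6 | 64 | 0.9809 | 0.2725 |

The norms decrease to $\gamma\approx0.267$.
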